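# One Bit per Token: Worst-Case Limits of Preference-Guided Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

PITA aligns a frozen large language model (LLM) without a reward model. For each prefix and next token, its guidance model predicts how often a random continuation beats the greedy completion of that prefix. We ask what any decoder can extract from these win rates under Bradley–Terry preferences. They determine the reward up to a constant, but errors can nearly double with every token.

For every $\rho\in(1,2)$ and all large horizons $T$, we construct instances on which every decoder loses almost the whole reward range. This holds given all win rates to accuracy $\rho^{-T}$, or $\rho^{2T}$ sampled win labels, or $\rho^T$ queries to the exact model. The vocabulary, reward range and coverage coefficient are bounded by large constants independent of $T$. The base 2 is optimal for accuracy, and for labels over reward classes of bounded size. In contrast, rewards of range at most 1 are recovered stably at every horizon. For range at most $1/2$, polynomially many exact queries give any fixed accuracy.

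## 1 Introduction

Inference-time alignment steers a frozen LLM with a small guidance model, which is usually trained on scores from a reward model. PITA (Bobbili et al., 2025) removes the reward model. It compares sampled continuations of a prefix with the greedy completion of the same prefix, and trains the guidance model to predict the win rate.

The regret bound in that paper concerns a linear reward fitted to embeddings of whole completions. The algorithm itself keeps only one win rate per prefix and token, an approximation that its authors call certainty equivalence. It is natural to hope that a sharper analysis, better roll-ins, or test-time search would extend the guarantee to this model. Indeed, we show that the win rates lose no information about the optimal policy.

In this work, we prove that **using this information can be exponentially expensive in the horizon, for every decoder**. This happens even though the reward is bounded and the reference policy covers the optimal policy up to a constant factor. We also show that the phenomenon depends on the scale of the reward. Table 1 summarizes the results.

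| Access to the win rates | Reward range at most 1 | Large constant range, depending on $\rho<2$ |
|---|---|---|
| Whole table, approximately | error of order $T^{-1/2}$ suffices | order $2^{-T}$ suffices, $\rho^{-T}$ does not |
| Sampled labels, class of bounded size | $O(T)$ suffice | $O(4^T)$ suffice, $\rho^{2T}$ do not |
| Exact queries | $\mathrm{poly}(T)$ suffice if the range is at most $1/2$ | $\rho^T$ do not suffice |

*Table 1: Worst-case cost of a fixed small suboptimality, at a fixed KL coefficient.*

The cause is that the opponent changes with the prefix. A comparison is sensitive only to responses whose reward is close to the opponent's. A subtree with two distant reward levels therefore acts as a ruler: a win rate locates one end and says almost nothing about the length. One token can place two rulers end to end, which doubles the uncertainty in the length. Two more tokens can cut a chain of rulers back to the original nominal length while keeping the accumulated uncertainty. Repeating these steps turns an exponentially small error into a large one, within a bounded reward range.

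## 2 Related Work

Controlled decoding (Mudgal et al., 2023) and Q# (Zhou et al., 2025) guide generation with values of a given reward. Zhou et al. show that the decoding rule of the former can be suboptimal, whereas our lower bound applies to all rules. Backtracking (Rohatgi et al., 2025) and sequential Monte Carlo (Golowich et al., 2026; Zhu and Lu, 2026) can correct imperfect value functions in polynomial time.

The closest lower bound we know is due to Zhu and Lu. They show that $\Omega((1+\varepsilon)^{2T/3})$ steps are needed under Bellman error $\varepsilon$, by hiding a target of exponentially small reference probability. Our bound holds for a perfectly trained guidance model at constant coverage. In that regime, a constant number of reward evaluations would suffice for rejection sampling.

Knox et al. (2022) and Skalse et al. (2022) study when preferences identify a reward. Jia et al. (2025) show that the advantage function of any policy is a valid process reward. On a token tree, advantages telescope to the reward, while win rates against a changing opponent do not.

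Our two regimes were suggested by systems of backward stochastic differential equations. These are solvable by contraction for small data (Tevzadze, 2008) and can lose uniqueness without a smallness condition (Jackson and Žitković, 2021). We borrow the contraction strategy, but use no result from those papers.

## 3 Preliminaries

**LLMs as Token Trees:** Fix a prompt, a finite vocabulary $\mathcal A$, and a reference policy $\pi_{\rm ref}$ with full support. A response is $y\in\mathcal A^T$. Its prefix of length $t$ is $s_t$, and $a_t=y_{t+1}$ is the next token. The greedy completion of a prefix $s$ is $y^{\rm ref}_s$, with ties broken by a fixed rule. Expectations and variances are under $\pi_{\rm ref}$ unless marked otherwise. The *range* of a reward $r:\mathcal A^T\to\mathbb R$ is $\operatorname{osc}(r)=\max r-\min r$.

**Objective:** For $\eta>0$, the value $V_r(\pi)=\mathbb E_\pi r-\eta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$ is maximized by $\pi_r\propto\pi_{\rm ref}e^{r/\eta}$, where it equals $\eta\ln\mathbb E e^{r/\eta}$. The suboptimality of $\pi$ is
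$$\mathrm{Gap}_r(\pi)=V_r(\pi_r)-V_r(\pi)=\eta\,\mathrm{KL}(\pi\|\pi_r).$$
The unguided policy $\pi_{\rm ref}$ has gap at most $\operatorname{osc}(r)$.

**The Guidance Model:** Under the model of Bradley and Terry (1952), $y$ is preferred to $y'$ with probability $\sigma(r(y)-r(y'))$, where $\sigma(x)=1/(1+e^{-x})$. The target of the cross-entropy loss in Section 4.1 of Bobbili et al. is
$$W_r(s,a)=\mathbb E\big[\sigma\big(r(y)-r(y_s^{\rm ref})\big)\,\big|\,y\text{ begins with }sa\big].$$
For a process $X_t$, write $\|X\|_{\rm ref}^2=\mathbb E\sum_{t=0}^{T-1}X_t^2$. We view a table $W$ as the process $W(s_t,a_t)$, so $\|W\|_{\rm ref}\le\sqrt T\|W\|_\infty$.

**Decoders:** A decoder knows $\pi_{\rm ref}$, $\eta$, and a class $\mathcal R$ containing $r$. It has unlimited computation and one of three kinds of access.

- *Table of accuracy $\xi$:* it receives an arbitrary $\hat W$ with $\|\hat W-W_r\|_\infty\le\xi$.
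- *Labels:* it adaptively chooses pairs $(s,a)$ and receives a fresh $\mathrm{Bernoulli}(W_r(s,a))$ bit for each.
- *Exact queries:* it adaptively chooses prefixes $s$ and receives the vector $W_r(s,\cdot)$.

The loss of PITA depends on a comparison only through $(s,a)$ and the preference bit. Label access therefore covers its Algorithm 1, with any architecture, roll-in policy and test-time search.

The gap of a randomized decoder is the gap of the overall law of its response. By convexity, a lower bound on this quantity also bounds the expected gap of a learned policy.

## 4 Inverting the Guidance Model

We first show that the win rates determine the reward. Throughout, $\zeta\in(0,1/2]$ is a target gap and $\gamma=\sigma'(R)=1/(2+e^R+e^{-R})$. The proofs for this section appear in Appendix A.

**Theorem 1.** *If $r$ and $r'$ have range at most $R$, then*
$$\operatorname{osc}(r-r')\le 2^{T+1}\gamma^{-1}\|W_r-W_{r'}\|_\infty .$$
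*For such rewards, gap $\zeta$ is attainable from a table of accuracy $\gamma\zeta2^{-T-2}$. If $\mathcal R$ is finite, a policy with gap at most $\zeta$ can be found with probability $1-\alpha$ from $O\big(4^T(\gamma\zeta)^{-2}|\mathcal R|\ln(2|\mathcal R|/\alpha)\big)$ labels.*

For small rewards, the exponential factor can be removed.

**Theorem 2.** *Fix $\eta>0$, on which the implied constants may depend.*

*(a) If $r$ and $r'$ have range at most 1, then*
$$\operatorname{Var}(r-r')^{1/2}\le 29\,\|W_r-W_{r'}\|_{\rm ref}.$$
*For such rewards, a table of accuracy $\xi$ gives gap $O(T\xi^2)$. The label bound in Theorem 1 improves to $O\big(T\zeta^{-1}|\mathcal R|\ln(2|\mathcal R|/\alpha)\big)$.*

*(b) For every reward of range at most $1/2$, Algorithm 1 below attains gap at most $\zeta$ with $(T/\zeta)^{O(\ln(1/\zeta))}$ exact queries.*

### 4.1 Algorithm

Let $\psi(x)=x-2\tanh(x/2)$, so that $4\sigma(x)=2+x-\psi(x)$. Write $\mathbb E_t=\mathbb E[\cdot\mid s_t]$, $d_t=\mathbb E_{t+1}-\mathbb E_t$, and $\bar W_r(s_t)=\mathbb E_tW_r(s_t,a_t)$. With $u_t=r(y^{\rm ref}_{s_t})$, we have
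$$4\big(W_r(s_t,a_t)-\bar W_r(s_t)\big)=d_tr-d_t\psi(r-u_t).\tag{1}$$
The first term telescopes. The algorithm estimates the second by iteration.

Normalize $\mathbb Er=0$, so that a reward of range at most $1/2$ takes values in $I=[-\frac12,\frac12]$. For an $I$-valued function $f$, let $u^f_t$ minimize $|\mathbb E_t\sigma(f-u)-\bar W_r(s_t)|$ over $u\in I$, and define
$$\Gamma f=\operatorname{clip}_I\sum_{t=0}^{T-1}\Big[4\big(W_r(s_t,a_t)-\bar W_r(s_t)\big)+d_t\psi(f-u^f_t)\Big].$$
The sampled version $\hat\Gamma$ replaces each conditional expectation involving $f$ by an average over $S$ reference rollouts from that prefix. Rollouts are drawn when first needed and then stored. Each iteration uses fresh ones.

> **Algorithm 1: Decoding by Fixed-Point Iteration**
> 1. Set $f_0=0$ and $f_j=\hat\Gamma f_{j-1}$ for $j=1,\dots,J$, evaluated on demand.
> 2. Repeat up to $\lceil e^{1/\eta}\ln(1/\zeta)\rceil$ times: draw $y\sim\pi_{\rm ref}$ and return it with probability $e^{(f_J(y)-1/2)/\eta}$.
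> 3. If nothing was returned, return a fresh sample from $\pi_{\rm ref}$.

## 5 Theoretical Results on the Limits of PITA

### 5.1 Lower Bound

We now state our main result. Its proof appears in Appendix B.

**Theorem 3.** *Fix $\rho\in(1,2)$, $\varepsilon\in(0,1)$ and $\eta>0$. There are a constant $C$, a vocabulary of size at most $C$, and a reference policy with i.i.d. tokens for which the following holds. Let $T\ge C$, and consider any one of these resources:*

*(a) a table of accuracy $\rho^{-T}$;*

*(b) at most $\rho^{2T}$ labels;*

*(c) at most $\rho^T$ exact queries.*

*Then there are $R\in[1,C]$ and a finite class $\mathcal R$ of rewards of range at most $R$ such that every decoder with that resource has gap at least*
$$(1-\varepsilon)R$$
*on average over $r\in\mathcal R$. In cases (a) and (b), $|\mathcal R|\le C$.*

Ignoring the guidance model already guarantees gap at most $R$, so the size of the loss is essentially optimal. By Theorem 1, (a) and (b) are false for $\rho>2$. All the instances satisfy $\pi_r\le e^{C/\eta}\pi_{\rm ref}$.

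### 5.2 Consequences for PITA

**Regret:** Write the class in (b) as $\{r_1,\dots,r_v\}$, and take $\Phi=(r_1,\dots,r_v,0)$ and $\theta_j=e_j-e_{v+1}$. This satisfies the linear reward assumption of Bobbili et al., with dimension and norms bounded independently of $T$. Yet any $K$ iterations that use at most $\rho^{2T}$ labels in total have expected regret at least $(1-\varepsilon)RK$ on some member of the class. Hence no sublinear regret bound with polynomial dependence on $T$ can be transferred to the win-rate guidance model.

**Reward Models:** On the same class, a learner that also reads the sampled completions identifies the reward with probability $0.99$ from a number of comparisons independent of $T$ (Appendix B.4). This is the type of learner that the regret bound of Bobbili et al. concerns, so there is no contradiction.

**Remedies:** The obstruction needs both the changing opponent and certainty equivalence. With one fixed opponent $y^{\rm ref}$, the win rate at the last token is $\sigma(r(y)-r(y^{\rm ref}))$, so one query reveals the reward. Alternatively, one can learn the exact soft $Q$-function in Theorem 1 of Bobbili et al., up to its state-dependent offset. A uniform error $\xi$ in it moves each next-token log-probability by at most $2\xi/\eta$, so the gap is at most $2T\xi$.

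## 6 Conclusion

Win rates against the greedy completion identify a Bradley–Terry reward. For range at most 1 they do so stably. For large constant range, using them can require almost one bit of precision per token, and exponentially many queries even to an exact model.

Our lower bound is a worst-case statement and does not dispute the empirical performance of PITA. Its constants, including the vocabulary size, are large and not optimized. We do not locate the range at which stability is lost, and we do not show that the base in Theorem 3(c) is optimal. Guidance models that predict the whole law of the preference probability, or that train on later tokens of a rollout against its original opponent, are not covered.

## A Proofs of Base Results

### A.1 Notational Preliminaries

Write $\|f\|_2^2=\mathbb Ef^2$. Martingale differences are orthogonal, so $\|d_tf\|_{\rm ref}^2=\operatorname{Var}f\le\|f\|_2^2$.

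**From Rewards to Policies:** We use two standard bounds:
$$\mathrm{Gap}_r(\pi_f)\le\operatorname{osc}(r-f),\qquad \mathrm{Gap}_r(\pi_f)\le\frac{e^{1/\eta}}{2\eta}\operatorname{Var}(r-f).\tag{2}$$
The second requires $r$ and $f$ to have range at most 1.

The first follows from $V_f(\pi_r)\le V_f(\pi_f)$. For the second, let $\Lambda(\tau)=\ln\mathbb Ee^{(f+\tau(r-f))/\eta}$. Then $\mathrm{KL}(\pi_f\|\pi_r)=\Lambda(1)-\Lambda(0)-\Lambda'(0)$. For $\tau\in[0,1]$, $\Lambda''(\tau)$ is the variance of $(r-f)/\eta$ under a law bounded by $e^{1/\eta}\pi_{\rm ref}$. Taylor's theorem gives the bound.

**From Data to Rewards:** Given a table of accuracy $\xi$, choose any $r'\in\mathcal R$ consistent with it. Then $\|W_{r'}-W_r\|_\infty\le2\xi$.

Given labels and a finite class, use elimination. While two surviving rewards have tables that differ by more than $\xi$ at some entry, sample that entry $O(\xi^{-2}\ln(2|\mathcal R|/\alpha))$ times. Discard the reward whose prediction is farther from the empirical mean. There are fewer than $|\mathcal R|$ tests, and by Hoeffding's inequality $r$ survives them all with probability $1-\alpha$. Every survivor $r'$ then has $\|W_{r'}-W_r\|_\infty\le\xi$.

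Together with (2), this reduces Theorems 1 and 2(a) to their displayed inequalities.

### A.2 Proof of Theorem 1

Let $h=r'-r$ and $\xi=\|W_r-W_{r'}\|_\infty$. By the mean value theorem,
$$W_{r'}(s,a)-W_r(s,a)=\mathbb E\big[\omega(y)\big(h(y)-h(y_s^{\rm ref})\big)\mid sa\big]$$
for some weights $\omega\ge\gamma$. Thus a weighted average of $h$ below $sa$ is within $\xi/\gamma$ of $h(y_s^{\rm ref})$.

Let $\Omega(s)$ be the range of $h$ below $s$. Every value of $h$ below $sa$ is within $\Omega(sa)+\xi/\gamma$ of $h(y_s^{\rm ref})$, so
$$\Omega(s)\le2\max_a\Omega(sa)+2\xi/\gamma.$$
Since $\Omega=0$ at complete responses, $\operatorname{osc}(h)\le2(2^T-1)\xi/\gamma$. ∎

### A.3 A Contraction Estimate

The first lemma is the classical martingale Carleson embedding. We include its proof for completeness.

**Lemma 1.** *For functions $f,g$ on responses, $\|(\mathbb E_t|g|)\,d_tf\|_{\rm ref}\le\operatorname{osc}(f)\|g\|_2$.*

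*Proof.* Let $Z_t=\max_{i\le t}(\mathbb E_i|g|)^2$ and $Z_{-1}=0$. Summation by parts gives
$$\mathbb E\sum_tZ_t(d_tf)^2=\mathbb E\sum_i(Z_i-Z_{i-1})\operatorname{Var}(f\mid s_i)\le\tfrac14\operatorname{osc}(f)^2\,\mathbb EZ_{T-1}.$$
Doob's maximal inequality gives $\mathbb EZ_{T-1}\le4\|g\|_2^2$. ∎

**Lemma 2.** *Let $f,f'$ take values in $I$, and let $u_t,u_t'\in I$ be functions of $s_t$. For a constant $c$, put $g=f'-f-c$ and $w_t=u_t'-u_t-c$. If $|w_t|\le\frac43(\mathbb E_t|g|+b_t)$ with $b_t\ge0$, then*
$$\big\|d_t[\psi(f'-u_t')-\psi(f-u_t)]\big\|_{\rm ref}\le\tfrac{13}{16}\|g\|_2+\tfrac13\|b\|_{\rm ref}.$$

*Proof.* Since $\psi'(x)=\tanh^2(x/2)$, we have $0\le\psi'(x)\le x^2/4$, $|\psi''(x)|\le|x|/2$ and $|\psi'''|\le1/2$.

Let $f^\tau$ and $u^\tau_t$ interpolate linearly between the two pairs. The bracket equals $\int_0^1\psi'(f^\tau-u^\tau_t)(g-w_t)\,d\tau$, so it suffices to prove the bound for each $\tau$.

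Put $G_u=\psi'(f^\tau-u)$, $\dot G_u=\partial_uG_u$ and $\bar G=\frac12(G_{-1/2}+G_{1/2})$. For $u\in I$,
$$G_u=\bar G+\tfrac12\int_I\operatorname{sgn}(u-\nu)\,\dot G_\nu\,d\nu.\tag{3}$$
The derivative bounds give
$$0\le G_u\le\tfrac14,\qquad 0\le\bar G\le\tfrac18,\qquad|\dot G_\nu|\le\tfrac14+\tfrac{|\nu|}2,\qquad\operatorname{osc}(\dot G_\nu)\le\tfrac12 .$$

Use (3) with $u=u_t^\tau$. The sign is a function of $s_t$, so it passes outside $d_t$. Minkowski's inequality gives
$$\|d_t(G_{u^\tau_t}g)\|_{\rm ref}\le\|\bar Gg\|_2+\tfrac12\int_I\|\dot G_\nu g\|_2\,d\nu\le\big(\tfrac18+\tfrac3{16}\big)\|g\|_2 .$$
In the same way, Lemma 1 gives $\|(\mathbb E_t|g|)\,d_tG_{u^\tau_t}\|_{\rm ref}\le(\frac18+\frac14)\|g\|_2$. Since $|d_tG_{u^\tau_t}|\le\frac14$, it follows that
$$\|w_t\,d_tG_{u^\tau_t}\|_{\rm ref}\le\tfrac12\|g\|_2+\tfrac13\|b\|_{\rm ref}.$$
Adding the last two displays proves the lemma. ∎

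### A.4 Proof of Theorem 2

**Part (a):** Translate $r$ and $r'$ to take values in $I$. Let $u_t,u_t'$ be their values at $y^{\rm ref}_{s_t}$. Take $c=\mathbb E(r'-r)$, and define $g,w_t$ as in Lemma 2.

Let $e_t=(W_{r'}-W_r)(s_t,a_t)$. On $[-1,1]$ we have $4\sigma'\in[\frac34,1]$. Hence $4e_t=\mathbb E_{t+1}[\omega_t(g-w_t)]$ for weights $\omega_t\in[\frac34,1]$. Applying $\mathbb E_t$ gives
$$|w_t|\le\tfrac43\big(\mathbb E_t|g|+4|\mathbb E_te_t|\big).$$
Subtract the two instances of (1) and apply Lemma 2:
$$\|g\|_2=\|d_tg\|_{\rm ref}\le4\|e\|_{\rm ref}+\tfrac{13}{16}\|g\|_2+\tfrac43\|e\|_{\rm ref}.$$
Thus $\|g\|_2\le\frac{256}9\|e\|_{\rm ref}\le29\|e\|_{\rm ref}$.

**Part (b):** Suppose $F_1,F_2$ have slope at most $-\frac3{16}$ on $I$, and $u_i$ minimizes $|F_i|$ on $I$. If $u_1<u_2$, then $F_1(u_1)\le0\le F_2(u_2)$, so $F_2(u_2)-F_1(u_2)\ge\frac3{16}(u_2-u_1)$. By symmetry,
$$|u_1-u_2|\le\tfrac{16}3\sup_I|F_1-F_2|.\tag{4}$$
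Since $\sigma$ is $\frac14$-Lipschitz, this gives $|u^f_t-u_t|\le\frac43\mathbb E_t|f-r|$. By (1), $\Gamma r=r$. Clipping is 1-Lipschitz, so Lemma 2 with $c=b_t=0$ yields
$$\|\Gamma f-r\|_2\le\tfrac{13}{16}\|f-r\|_2 .$$

Now fix $f$, a prefix, and $\varphi\in\{\sigma,\psi\}$. Let $E(u)$ be the sampling error in the average of $\varphi(f-u)$. Both $E(u)$ and $E'(u)$ are averages of $S$ independent, bounded, centered variables. Hence $\sup_I|E|\le|E(0)|+\int_I|E'|$ has root mean square $O(S^{-1/2})$.

By (4), so does the error in $u_t^f$. Therefore $\hat\Gamma f(y)-\Gamma f(y)$ has root mean square $O(TS^{-1/2})$ for every $y$. By induction, the root mean square of $\|f_J-r\|_2$ is at most
$$(13/16)^J+O(TS^{-1/2}).$$

By (2), suitable $J=O(\ln(1/\zeta))$ and $S=O(T^2/\zeta)$ make the expected gap of $\pi_{f_J}$ at most $\zeta/2$. Given $f_J$, the algorithm samples from a mixture of $\pi_{f_J}$ and $\pi_{\rm ref}$, with weight at most $\zeta$ on the latter. By convexity its gap is at most $\zeta$.

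One evaluation of $f_j$ uses $T$ queries and at most $(T+1)S$ evaluations of $f_{j-1}$. This gives the query bound. ∎

## B Proof of the Lower Bound

We first give an overview. We build a base reward $r_0$ and a perturbation $h$ from the leaves upward. At each new node, we translate $h$ on the subtrees so that $r_0$ and $r_0+h$ have exactly the same win rates there. Lemma 3 shows that these translations are small. Lemma 4 uses it to multiply the perturbation by about $2^n$ in $n+2$ tokens. The two guidance models then differ only inside the small subtrees from which the construction starts.

### B.1 Blocks and Attachment

Fix an integer $n\ge2$ and a large integer $v$, and set
$$N=2^n,\qquad q=\frac1{2v+2},\qquad\ell=2\ln\frac1q,\qquad\langle x\rangle=\min(|x|,1).$$
Note that $e^{-\ell}=q^2$ and that $\langle\cdot\rangle$ is subadditive.

The vocabulary is $\{0,\dots,2v\}$. At every prefix, token 0 has probability $2q$ and each other token has probability $q$. Greedy decoding therefore always chooses 0. Call $1,\dots,v$ the *left* tokens and $v+1,\dots,2v$ the *right* tokens. Each group has probability $\frac12-q$.

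A *block* is a finite token tree in which each internal node has all its children. Each leaf carries a *level* $k\in\{0,\dots,N\}$ and a real number $h$. Its two rewards are $r_0=\ell k$ and $r_0+h$. A node is *matched* if both rewards give the same win rates at that node. Adding a constant to $h$ throughout a block changes no win rate inside it.

To make a new root with *anchor* $(k_0,h_0)$, let token 0 lead to a leaf with level $k_0$ and $h=h_0$. To *attach* a block $X$ at another token, place a copy of it there and add to its $h$ the *shift* $x$ that solves
$$\mathbb E_X\,\sigma\big(\ell(k-k_0)+h+x-h_0\big)=\mathbb E_X\,\sigma\big(\ell(k-k_0)\big).\tag{5}$$
The left side increases continuously from 0 to 1, so $x$ exists and is unique. The new root is matched if every child is an attached block or a leaf, of any level, with $h=h_0$.

**Lemma 3.** *Suppose level $k_0$ has probability at least $p>0$ in $X$. Let $\bar h$ be a function on the leaves with $|\bar h-h_0|\le\delta$. Suppose $\bar h=h_0$ on level $k_0$, $\bar h\ge h_0$ on higher levels, and $\bar h\le h_0$ on lower levels. If*
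$$\beta:=\frac5p\Big(\mathbb E_X\langle h-\bar h\rangle+q^2\langle\delta\rangle\Big)\le1,$$
*then the shift satisfies $|x|\le\beta$.*

*Proof.* Let $F(x)$ be the left side of (5) minus the right side. Define $\bar F$ in the same way, with $\bar h$ in place of $h$. Then $|F-\bar F|\le\mathbb E_X\langle h-\bar h\rangle$.

Leaves of level $k_0$ contribute nothing to $\bar F(0)$. At any other leaf, the two arguments of $\sigma$ are both at least $\ell$ or both at most $-\ell$. On each of these half-lines, the slope and the total variation of $\sigma$ are at most $q^2$. Hence $|\bar F(0)|\le q^2\langle\delta\rangle$.

Keeping only the leaves of level $k_0$ gives $\bar F(\beta)-\bar F(0)\ge p(\sigma(\beta)-\frac12)\ge p\beta/5$. Thus $F(\beta)\ge0$, and symmetrically $F(-\beta)\le0$. ∎

### B.2 Amplification

**Definition 1.** A *kit of stretch* $\delta>0$ consists of blocks $X_1,\dots,X_N$ and numbers $0=H_0\le\dots\le H_N=\delta$ such that, in each $X_i$:

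- **(K1)** levels $i-1$ and $i$ each have probability at least $1/3$;
- **(K2)** the *defect* $\mathbb E_{X_i}\langle h-H_k\rangle$ is at most $5q\langle\delta\rangle$, where $k$ is the level of the leaf;
- **(K3)** $H_{i-1}-M(\delta)\le h\le H_i+M(\delta)$, where $M(\delta)=\ell+\ln(1+\delta)$.

The block $X_i$ is a ruler from level $i-1$ to level $i$, which the perturbation lengthens by $H_i-H_{i-1}$.

**Lemma 4.** *Let $q$ be sufficiently small in terms of $n$. From a kit of stretch $\delta$, one can build a kit of stretch $\delta'\in[N\delta/2,2N\delta]$ with $H_1'\in[\delta/2,2\delta]$. The new blocks consist of translated copies of the old blocks, new leaves, and matched internal nodes. The depth grows by at most $n+2$.*

*Proof.* Implied constants depend only on $n$.

**Step 1: Join the rulers.** In each of $n$ rounds, pair consecutive blocks. Two paired blocks share an end level $k_0$. Make a root with anchor $(k_0,H_{k_0})$. Attach the lower block at every left token and the upper block at every right token. The end levels of the result are the two outer ones.

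We claim that after $j$ rounds, each end level has probability at least $3^{-j-1}$ and each defect is $O(q\langle\delta\rangle)$. For $j=0$ this is (K1) and (K2). Given the claim for $j$, Lemma 3 with $\bar h=H_k$ bounds the next shifts by $O(q\langle\delta\rangle)$. The new defect is at most the larger old defect plus the larger absolute shift. Each old block has weight $\frac12-q\ge\frac13$. This proves the claim.

The result is one block $Y$, with end levels $0$ and $N$.

**Step 2: Copy the top.** For each $i$, make a root with anchor $(N,\delta)$ and attach $Y$ at token 1. Let tokens $2,\dots,2v$ lead to leaves of level $i$ with $h=\delta$. Call this block $U_i$. By Lemma 3, the shift is again $O(q\langle\delta\rangle)$.

**Step 3: Copy the bottom.** Make a root with anchor $(0,0)$ and attach $U_i$ at every left token, with shift $x_i$. Let the right tokens lead to leaves of level $i-1$ with $h=0$. Call this block $X_i'$.

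To bound $x_i$, take $\bar h=H_k$ on the copy of $Y$ in $U_i$. Take $\bar h=\delta$ on the other leaves, all of which have positive level. The copy of $Y$ has probability $q$, so
$$\mathbb E_{U_i}\langle h-\bar h\rangle=O(q^2\langle\delta\rangle).$$
Level 0 has probability at least $q3^{-n-1}$ in $U_i$. Lemma 3 therefore gives $x_i=O(q\langle\delta\rangle)$.

**Step 4: Verify the kit.** Take $q$ so small that each bound $\beta$ above is at most $\langle\delta\rangle/(10(n+2))$. This justifies every use of Lemma 3. The absolute shifts applied to any leaf now total at most $\langle\delta\rangle/10$.

Set $H_0'=0$ and $H_i'=H_{i-1}'+\delta+x_i$, and add $H'_{i-1}$ to $h$ on $X_i'$. Each increment lies in $[0.9\delta,1.1\delta]$. This gives the stated bounds on $H_1'$ and $\delta'=H_N'$, and also $\delta'\ge2\delta$.

The non-anchor leaves made in Step 3 have level $i-1$ and total probability $\frac12-q$. Those made in Step 2 have level $i$ and total probability $(\frac12-q)(1-3q)$. This proves (K1).

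All these leaves have $h=H_k'$ exactly. The anchors of Steps 2 and 3 have total probability at most $3q$ and satisfy $|h-H_k'|\le\delta'$. The copies of $Y$ have total probability at most $q/2$. On them, write
$$h-H_k'=(h-H_{i-1}'-H_k)+(H_{i-1}'+H_k-H_k').$$
The conditional mean of $\langle\cdot\rangle$ for the first term is $O(q\langle\delta\rangle)$, which is at most $\langle\delta'\rangle$ for small $q$. The second term has absolute value at most $2\delta'$. The new defect is thus at most $(3q+\frac32q)\langle\delta'\rangle$, which proves (K2).

Before any shifts, every old or new leaf has $h\in[-M(\delta),\delta+M(\delta)]$. Using the bound on the total shift, and the same bound on $|x_i|$, we find that on $X_i'$
$$H_{i-1}'-M(\delta)-\tfrac15\langle\delta\rangle\le h\le H_i'+M(\delta)+\tfrac15\langle\delta\rangle .$$
Finally, $M(\delta')-M(\delta)\ge\ln\frac{1+2\delta}{1+\delta}\ge\frac{\delta}{1+2\delta}\ge\frac13\langle\delta\rangle$. This proves (K3). ∎

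### B.3 Two Initial Kits

**A Small Perturbation:** Given $\delta_0\in(0,1]$, let $H_i=i\delta_0/N$. Let $X_i$ have depth one. Left tokens lead to leaves with $(k,h)=(i,H_i)$, and all other tokens lead to leaves with $(k,h)=(i-1,H_{i-1})$. This is a kit of stretch $\delta_0$ with zero defect. Its two tables of win rates differ by at most $\delta_0$.

**A Hidden Perturbation:** For exact queries, we combine the amplification with a standard hidden-string argument.

**Lemma 5.** *Let $q\le1/8$. For all large $m$ and each $z\in\{1,\dots,2v\}^m$, there is a kit of depth $m+2$ and stretch $\delta_0\in[q^m,1]$ in which every unmatched node ends with the string $z$. The trees, the levels, the $H_i$, and the joint law of $(k,h)$ in each block do not depend on $z$.*

*Proof.* Let $Z_i$ be the complete tree of depth $m+1$, with all leaves at level $i$. Set $h=0$, except that $h(z1)=\ell$ and $h(z2)=-\ell$. Each exceptional leaf has probability $\mu=q^{m+1}$.

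Every greedy completion in $Z_i$ ends in token 0, so it has $h=0$. At a node other than $z$, each child subtree contains both exceptional leaves or neither. Since $\sigma(\ell)+\sigma(-\ell)=1$, all win rates at that node equal $1/2$. Thus only $z$ is unmatched.

Form $X_i$ with anchor $(i-1,0)$. Attach $Z_i$ at the left tokens, and put leaves $(i-1,0)$ at the right tokens. The shift $x$ is the root of
$$F(x)=(1-2\mu)\sigma(\ell+x)+\mu\sigma(x)+\mu\sigma(2\ell+x)-\sigma(\ell).$$
We have $F(0)\le\mu(2q^2-\frac12)\le-\mu/4$, and $F'\le q^2+\mu/4\le2q^2$ on $[0,\infty)$. Hence $x\ge\mu/(8q^2)\ge q^m$. Also $x\to0$ as $m\to\infty$, because $F$ tends pointwise to $\sigma(\ell+\cdot)-\sigma(\ell)$.

Set $H_i=ix$ and add $H_{i-1}$ to $h$ on $X_i$. Then $\delta_0=Nx\le1$ for large $m$. Properties (K1) and (K3) are immediate. Only the exceptional leaves contribute to the defect, which is at most $\mu\le8q^2x\le5q\langle\delta_0\rangle$. ∎

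### B.4 Proof of Theorem 3

**Constants:** Choose $n$ so that $\lambda=\frac{n-1}{n+2}$ exceeds $\log_2\rho$. Write $\kappa=\log_2(1/q)$. Choose $v\ge4/\varepsilon$ so large that Lemmas 4 and 5 apply and
$$\frac{\kappa-1}{1+\kappa/\lambda}>\log_2\rho.\tag{6}$$
This is possible because the left side tends to $\lambda$. Finally, choose $D\ge2$ so large that $M^*=M(4N^2D)$ satisfies
$$2N\ell+2M^*+\eta\ln(2/q)\le\varepsilon D/4.\tag{7}$$
From now on, implied constants may depend on all these choices, but not on $T$.

**The Instances:** Start from either initial kit, with stretch $\delta_0\le1$. Apply Lemma 4 until the stretch first reaches $D$, and then apply it once more. Each application multiplies the stretch by at least $2^{n-1}$, so the added depth is at most
$$\lambda^{-1}\log_2(1/\delta_0)+O(1).\tag{8}$$
The final stretch is at most $4N^2D$, and $\Delta:=H_1\in[D/2,4ND]$.

Take the block $X_1$ of the final kit. We will arrange for its depth to be at most $T$. Extend it to $\mathcal A^T$ by letting rewards ignore the tokens after a leaf. All added nodes are matched. For $j=1,\dots,v$, define
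$$r_j(y)=r_0(y)+h(y)\,\mathbf 1\{y_1=j\}.$$
The root is matched and its anchor has $h=0$, so $W_{r_j}=W_{r_0}$ at the root. Below token $j$, the table $W_{r_j}$ agrees with $W_{r_0+h}$, and elsewhere it agrees with $W_{r_0}$. Hence $W_{r_j}$ and $W_{r_0}$ differ only at copies of unmatched nodes of the initial kit.

By (K3), all these rewards lie in $[-M^*,\,N\ell+\Delta+M^*]$. Let $R=\Delta+N\ell+2M^*$, so that $1\le D/2\le R=O(1)$.

**The Gap:** Responses with $y_1=j$ and $y_2\ge2$ have reward $r_j=\ell+\Delta$. Their total probability is $q(1-3q)\ge q/2$. Therefore $V_{r_j}(\pi_{r_j})\ge\Delta-\eta\ln(2/q)$.

Responses with $y_1\ne j$ have reward at most $N\ell$. Every policy thus has $V_{r_j}(\pi)\le N\ell+R\,\pi(y_1=j)$. By (7),
$$\mathrm{Gap}_{r_j}(\pi)\ge\big(1-\tfrac\varepsilon2-\pi(y_1=j)\big)R.\tag{9}$$

Let $\pi_0$ be the law of the decoder's response when its data come from $W_{r_0}$. The average of $\pi_0(y_1=j)$ over $j$ is at most $1/v\le\varepsilon/4$. By (9), it remains to show that the true law of the response is within total variation $\varepsilon/4$ of $\pi_0$, on average over the class.

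**Case (a):** Use the small perturbation and $\mathcal R=\{r_1,\dots,r_v\}$. By (8), we can take $\delta_0=O(2^{-\lambda T})$ within depth $T$. Then $\|W_{r_j}-W_{r_0}\|_\infty\le\delta_0\le\rho^{-T}$ for large $T$. The table $W_{r_0}$ is a valid input for every $j$, and on it the response has law exactly $\pi_0$.

**Case (b):** Use the same class. Every win rate $p$ satisfies $p(1-p)\ge\gamma$, and $\gamma$ is bounded below because $R=O(1)$. The KL divergence between the two laws of any one label is therefore at most $\delta_0^2/\gamma$. By the chain rule, the divergence between the two transcripts is at most
$$\rho^{2T}\delta_0^2/\gamma=O\big((\rho/2^\lambda)^{2T}\big)\longrightarrow0.$$
Pinsker's inequality completes this case.

**Case (c):** Use Lemma 5, and let $\mathcal R$ contain one reward for each pair $(j,z)$. All shifts depend only on the $H_i$ and the laws of $(k,h)$, so $r_0$ and $R$ do not depend on $z$.

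By (8), the depth is at most $m(1+\kappa/\lambda)+O(1)$. We can therefore take $m=T/(1+\kappa/\lambda)-O(1)$.

Run the decoder on $W_{r_0}$ and on the true table with the same randomness. The runs agree unless the first one queries a prefix ending in $z$. That run is independent of $z$, and each query has at most one suffix of length $m$. For uniform $z$, the runs differ with probability at most
$$\rho^T(2v)^{-m}\le\rho^T2^{-(\kappa-1)m},$$
which tends to 0 by (6). Taking $C$ large enough completes the proof. ∎

**Learning from Completions:** Consider comparisons at the empty prefix for the class in (b). For $i\le v$, a completion with $y_1=i$ and $y_2\ge2$ wins with probability $\sigma(\ell+\Delta)$ if $i=j$, and $\sigma(\ell)$ otherwise. Each of these $v$ events has probability at least $q/2$, and $\Delta\ge1$. By Hoeffding's inequality, $O(1)$ comparisons identify $j$ with probability $0.99$, as claimed in Section 5.2.

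## References

- S. C. Bobbili, U. Dinesha, D. Narasimha, S. Shakkottai. PITA: Preference-guided inference-time alignment for LLM post-training. arXiv:2507.20067, 2025.
- R. A. Bradley, M. E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika* 39, 1952.
- N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
- J. Jackson, G. Žitković. Existence and uniqueness for non-Markovian triangular quadratic BSDEs. arXiv:2101.12302, 2021.
- Z. Jia, A. Rakhlin, T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.
- W. B. Knox et al. Models of human preference for learning reward functions. arXiv:2206.02231, 2022.
- S. Mudgal et al. Controlled decoding from language models. arXiv:2310.17022, 2023.
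- D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, D. J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
- J. Skalse, M. Farrugia-Roberts, S. Russell, A. Abate, A. Gleave. Invariance in policy optimisation and partial identifiability in reward learning. arXiv:2203.07475, 2022.
- R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Processes and their Applications* 118, 2008.
- J. P. Zhou, K. Wang, J. Chang, Z. Gao, N. Kallus, K. Q. Weinberger, K. Brantley, W. Sun. Q♯: Provably optimal distributional RL for LLM post-training. arXiv:2502.20548, 2025.
- Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.
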